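\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lgs}{\lg^{*}}

\title{\bfseries Encoding Graph Problems with $n^{2-2^{-\O(\lgs n)}}$ Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the independent sets of every $n$-vertex graph have a CNF encoding with $n^{2-2^{-\O(\lgs n)}}$ clauses, where $\lgs$ is the iterated logarithm. The encoding uses auxiliary variables and clauses of width $n^{o(1)}$, and it can be built deterministically in time $n^{2+o(1)}$. This improves the $\O(n^2/\lg n)$ bound of \citet{Sub25} and the later $n^2/2^{\Omega(\sqrt{\lg n})}$ bound of \citet{KPS26}, which did not come with a polynomial-time construction. Our formula counts the induced edges exactly. The same method gives $n^{k-2^{-\O(\lgs n)}}$ clauses, for each fixed $k\ge2$, for every $k$-CNF formula and for every degree-$k$ constraint with polynomially bounded integer coefficients.
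\end{abstract}

\section{Introduction}

Auxiliary variables can make a CNF encoding much smaller than the direct formulation of a constraint, but we rarely know by how much. The question is open even for constraints that only forbid certain pairs of choices, which make up the bulk of the usual encodings of many graph problems.

The basic case is the \emph{independent-set property} of a graph $G=(V,E)$ on $n$ vertices. With a variable $x_v$ indicating that $v$ is selected, its direct encoding is
\[
\bigwedge_{\{u,v\}\in E}(\overline{x_u}\lor\overline{x_v}),
\]
which can have $\binom n2$ clauses. \citet{Sub25} reduced this to $\O(n^2/\lg n)$ for every graph, using the biclique coverings of \citet{CES83}. Our main result replaces the saving of $\lg n$ by a power of $n$ whose exponent decays extremely slowly.

\begin{theorem}[Informal]\label{thm:main}
The independent set, vertex cover, clique, and $k$-coloring problems ($k$ fixed) on $n$-vertex graphs have CNF encodings with $n^{2-2^{-\O(\lgs n)}}$ clauses of width $n^{o(1)}$. These encodings can be constructed deterministically in time $n^{2+o(1)}$.
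\end{theorem}

For large $n$ this is smaller than $n^{2-1/\lg\lg\cdots\lg n}$, with any fixed number of logarithms. It does not reach $n^{2-\varepsilon}$ for a fixed $\varepsilon>0$.

Two recent papers have sharpened Subercaseaux's bound. \citet{PSH26} showed that $(\frac14+o(1))n^2/\lg n$ clauses are necessary and sufficient in the worst case when the encoding must be a $2$-CNF. Closest to our work, \citet{KPS26} discovered that wide clauses do better. By translating a data structure of \citet{LW17} into CNF, they proved that $n^2/2^{\Omega(\sqrt{\lg n})}=n^{2-\Omega(1/\sqrt{\lg n})}$ clauses suffice. That construction takes superpolynomial time; in polynomial time they obtain $\O(n^2(\lg\lg n)^3/\lg^2n)$ clauses. Theorem~\ref{thm:main} improves both of their bounds.

These earlier encodings decompose the graph, for instance along complete or empty bipartite subgraphs. We instead evaluate the quadratic form that counts the selected edges. In Section~\ref{sec:lookups} we show that it is enough to express matrix-vector products through few table lookups, whose addresses are short and do not depend on the matrix. Section~\ref{sec:schemes}, the core of the paper, constructs such addresses from polynomials. Section~\ref{sec:encodings} assembles the encoding. Since the construction counts exactly, it also covers constraints such as a lower bound on the size of a cut.

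\begin{theorem}[Informal]\label{thm:poly}
Fix $k\ge2$. Every $k$-CNF formula on $n$ variables, and every degree-$k$ equation or inequality in $n$ Boolean variables with polynomially bounded integer coefficients, can be encoded in deterministic polynomial time with $n^{k-2^{-\O(\lgs n)}}$ clauses of width $n^{o(1)}$.
\end{theorem}

For $k$-CNF formulas, the previous bound was $n^k/2^{\Omega_k(\sqrt{\lg n})}$ \citep[Theorem~4]{KPS26}.

\subsection{Notation and preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\lg=\log_2$. The number of times $\lg$ must be applied to $n$ to reach a value at most $1$ is $\lgs n$. Truth values are identified with $0$ and $1$. The \emph{width} of a clause is its number of literals. Throughout, $p$ is a prime and $\F=\F_p$; inside formulas, elements of $\F$ are written in binary. The \emph{individual degree} of a polynomial is its largest degree in any single variable.

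The variables of a formula are divided into \emph{input} and \emph{auxiliary} variables. The formula \emph{encodes} a constraint on the inputs if an input assignment extends to a satisfying assignment exactly when it satisfies the constraint. The formula \emph{computes} a function $\varphi$ if every input assignment $x$ has exactly one satisfying extension, and designated variables take the value $\varphi(x)$ in that extension.

Formulas that compute functions can be composed, by using the outputs of one as inputs of another. A fan-in-two circuit with $g$ gates gives a formula that computes the same function with $\O(g)$ clauses of width at most $3$ \citep{Tse70}. In particular, an addition or multiplication in $\F$ costs $\O(\lg^2p)$ clauses.

\section{Encodings through Shared Lookups}\label{sec:lookups}

\subsection{Lookup Encodings}

Once an address has been converted to a one-hot representation, reading a bit at that address from a fixed table costs two clauses. This device goes back to unbounded fan-in circuits \citep{Dan96}, and \citet{KPS26} use it for CNF encodings.

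\begin{lemma}\label{lem:lookup}
For any $\varphi_1,\dots,\varphi_M\colon\{0,1\}^b\to\{0,1\}$, the map $z\mapsto(\varphi_1(z),\dots,\varphi_M(z))$ is computed by a formula with at most $(b+1)2^b+2M$ clauses of width at most $2^b+1$.
\end{lemma}
\begin{proof}
For each $\beta\in\{0,1\}^b$, use $b+1$ clauses to define a variable $e_\beta$ that is true exactly when $z=\beta$. For each $i\in[M]$, introduce an output $o_i$ and the clauses
\[
\overline{o_i}\lor\bigvee_{\beta:\,\varphi_i(\beta)=1}e_\beta,
\qquad\qquad
o_i\lor\bigvee_{\beta:\,\varphi_i(\beta)=0}e_\beta.
\]
The only true $e$-variable is $e_z$. It satisfies one of these clauses, and the other forces $o_i=\varphi_i(z)$.
\end{proof}

To multiply a fixed matrix by $y\in\{0,1\}^n$, we could cut $y$ into blocks of $w$ bits and use each block as an address, as in the Four Russians method \citep{ADKF70}. One lookup then replaces $w$ matrix entries, but the $2^w$ variables $e_\beta$ restrict us to $w=\O(\lg n)$. To use longer blocks, we will treat many rows together. Each lookup will see only a short sketch of the block, and a fixed linear map will recover all the row values from the results.

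\subsection{Sketching Schemes}

Our sketches are built in stages, and the intermediate stages need products of several vectors. A \emph{form of type $(D,h)$} is a function of $x=(x_1,\dots,x_D)\in(\{0,1\}^h)^D$ that is an $\F$-linear combination of the $h^D$ monomials $x_{1,j_1}\cdots x_{D,j_D}$. Thus forms of type $(1,w)$ are the linear forms in $w$ bits.

\begin{definition}[Sketching scheme]\label{def:scheme}
A \emph{scheme $(D,h)\to(D',h')$} consists of a matrix $\Lambda\in\F^{m\times t}$, with $1\le m\le t$, and \emph{address maps}
\[
\alpha_\tau\colon(\{0,1\}^h)^D\to(\{0,1\}^{h'})^{D'},\qquad\tau\in[t],
\]
with the following property. For all forms $f_1,\dots,f_m$ of type $(D,h)$ there are forms $T_1,\dots,T_t$ of type $(D',h')$ such that
\begin{equation}\label{eq:scheme}
f_i(x)=\sum_{\tau=1}^t\Lambda_{i,\tau}\,T_\tau(\alpha_\tau(x))\qquad\text{for all $i\in[m]$ and all $x$}.
\end{equation}
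The \emph{size} of the scheme is $t$, and its \emph{overhead} is $t/m$.
\end{definition}

By linearity, it suffices to check \eqref{eq:scheme} when one $f_i$ is a monomial and the others are zero. The map $(f_i)_i\mapsto(T_\tau)_\tau$ can then be taken to be linear. A \emph{description} of the scheme consists of the matrix of this map, the matrix $\Lambda$, and a circuit for each $\alpha_\tau$.

\begin{proposition}\label{prop:to-cnf}
Suppose there is a scheme $(1,w)\to(D,h)$ with an $m\times t$ matrix and address circuits of size at most $g$. Let $A\in\F^{n'\times n}$, where $n'\ge m$ and $n\ge w$. Then $(x,y)\mapsto x^{\mathsf T}Ay$, on Boolean vectors, is computed by a formula with
\[
\O\left(\Big(\frac{n'n}{w}\cdot\frac tm+n't\Big)\lg^2p+\frac{nt}{w}\big(g+Dh\,2^{Dh}\big)\right)
\]
clauses of width at most $2^{Dh}+1$.
\end{proposition}
\begin{proof}
Padding with zeros, split $x$ into at most $2n'/m$ blocks $x^I$ of length $m$, and $y$ into at most $2n/w$ blocks $y^J$ of length $w$. The rows of the corresponding block $A^{I,J}$ are $m$ forms of type $(1,w)$. Let $T^{I,J}_\tau$ be the forms that the scheme provides for them. By \eqref{eq:scheme},
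\begin{equation}\label{eq:bilinear}
x^{\mathsf T}Ay=\sum_{I,J}\sum_{\tau=1}^t(\Lambda^{\mathsf T}x^I)_\tau\cdot T^{I,J}_\tau\big(\alpha_\tau(y^J)\big).
\end{equation}
The formula evaluates this expression in three parts.
\begin{enumerate}
\item For each $I$, compute $\Lambda^{\mathsf T}x^I$ with $\O(mt\lg^2p)$ clauses.
\item For each pair $(J,\tau)$, compute the $Dh$ bits of $\alpha_\tau(y^J)$ with $\O(g)$ clauses. This address does not depend on $I$. Hence one application of Lemma~\ref{lem:lookup} gives the values $T^{I,J}_\tau(\alpha_\tau(y^J))$ for all $I$, with $\O(Dh\,2^{Dh}+(n'/m)\lg p)$ clauses.
\item For each of the at most $4n'nt/(mw)$ triples $(I,J,\tau)$, perform the multiplication and addition in \eqref{eq:bilinear} with $\O(\lg^2p)$ clauses.
\end{enumerate}
Adding these counts gives the bound.
\end{proof}

We therefore want a scheme whose overhead is much smaller than $w$, while $t$ and $2^{Dh}$ are much smaller than $n$. We will obtain it from simpler schemes by three operations.

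\begin{lemma}\label{lem:closure}
Schemes admit the following operations.
\begin{enumerate}
\item \textbf{Padding.} For $D'\ge D$ there is a scheme $(D,h)\to(D',h)$ of size and overhead $1$.
\item \textbf{Product.} Schemes $(D_1,h)\to(D_1',h')$ and $(D_2,h)\to(D_2',h')$ give a scheme $(D_1+D_2,h)\to(D_1'+D_2',h')$.
\item \textbf{Composition.} Schemes $(D,h)\to(D',h')$ and $(D',h')\to(D'',h'')$ give a scheme $(D,h)\to(D'',h'')$.
\end{enumerate}
Under products and compositions, sizes and overheads multiply, and the sizes of the address circuits add.
\end{lemma}
\begin{proof}
For padding, append all-ones vectors to $x$ and multiply each form by their first entries. In the other two cases, let the given schemes be $(\Lambda,\alpha)$ and $(\Lambda',\alpha')$. The new matrix is the Kronecker product $\Lambda\otimes\Lambda'$.

For the product, the address of $(x,x')$ at $(\tau,\tau')$ is $(\alpha_\tau(x),\alpha'_{\tau'}(x'))$. Suppose that $(T_\tau)_\tau$ produces a monomial $\mu(x)$ in row $i$ and zero elsewhere, and that $(T'_{\tau'})_{\tau'}$ does the same for $\mu'(x')$ and row $i'$. Then the forms $T_\tau T'_{\tau'}$ produce $\mu(x)\mu'(x')$ in row $(i,i')$ and zero elsewhere.

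For the composition, the address is $\alpha'_{\tau'}(\alpha_\tau(x))$. Given forms $f_{i,i'}$, apply the first scheme for each fixed $i'$ to get forms $T_{\tau,i'}$. Then apply the second scheme, for each fixed $\tau$, to $(T_{\tau,i'})_{i'}$. Substituting the second instance of \eqref{eq:scheme} into the first gives the required identity.
\end{proof}

\section{Schemes with Short Addresses}\label{sec:schemes}

The main step replaces each vector by $q$ much shorter vectors, with almost no overhead.

\begin{proposition}\label{prop:step}
There is an absolute constant $C\ge2$ with the following property. Let $\sigma\ge4$ and $r\ge1$ be integers with $q:=2^r\le\sigma/\lg\sigma$, and let $p\ge4\sigma^5$. Then there is a scheme
\[
(r,\,2^\sigma)\to\big(rq,\,2^{\lfloor C\sigma/q\rfloor}\big)
\]
of size at most $2^{Cr\sigma}$ and overhead at most $(1-2^{-\sigma})^{-1}$. Its address circuits have size $2^{\O(\sigma)}$, and a description can be computed in time $2^{\O(r\sigma)}(\lg p)^{\O(1)}$.
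\end{proposition}

Here is the idea for a single vector $x$. The lookups are indexed by the points of a grid. We tag each entry $x_j$ with a polynomial $S_j$ in a set $Y_j$ of grid coordinates, and use sums $\sum_jx_jS_j$ as sketches. The sets $Y_j$ are nearly disjoint, so replacing $S_j$ by another tag lowers the degree in most coordinates of $Y_j$. A majority vote among $q$ sketches ensures that every unwanted term contains many such replacements. All unwanted terms then lie in one small subspace, which will be the kernel of $\Lambda$.

Until the end of Section~\ref{sec:sharing}, fix $\sigma,r,q,p$ as in Proposition~\ref{prop:step}, and put
\[
h=2^\sigma,\qquad s=1000\sigma,\qquad N=2^{13}s,\qquad\kappa=\lfloor s/q\rfloor.
\]
We need two standard objects: a design in the sense of \citet{NW94}, and a universal family of binary strings \citep{KS73}.

\begin{lemma}\label{lem:families}
The following can be constructed in time $2^{\O(\sigma)}$.
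\begin{enumerate}
\item Sets $Y_1,\dots,Y_h\subseteq[N]$ of size $s$ with $|Y_j\cap Y_{j'}|\le\sigma$ whenever $j\ne j'$.
\item A family $Z\subseteq\{0,1\}^N$ of size at most $2^\kappa\kappa\ln(2N)+1$ such that every assignment to at most $\kappa$ coordinates extends to a member of $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
A uniformly random $s$-subset of $[N]$ meets a fixed $s$-subset in at least $\sigma$ elements with probability at most $\binom s\sigma(s/N)^\sigma\le(1000e/2^{13})^\sigma<2^{-\sigma}$. So while fewer than $h$ sets have been chosen, exhaustive search finds another.

There are at most $(2N)^\kappa$ assignments to exactly $\kappa$ coordinates. By averaging, some string extends at least a $2^{-\kappa}$ fraction of those not yet covered. After adding such a string $M$ times, at most $(2N)^\kappa\exp(-M2^{-\kappa})$ assignments remain, which is less than $1$ once $M>2^\kappa\kappa\ln(2N)$. Both searches take time $2^{\O(N)}$.
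\end{proof}

\subsection{The Degree-Lowering Trick}\label{sec:trick}

Let $\Omega=\{0,1,\dots,4q^5-1\}$. Since $p\ge4\sigma^5$, these are distinct elements of $\F$. Our grid is $\Omega^N$, and it has $t:=|\Omega|^N$ points. We view polynomials in $\tau=(\tau_1,\dots,\tau_N)$ as elements of the space $\F^{\Omega^N}$ of functions on the grid.

Fix a \emph{level} $\ell\in[r]$, and put $d=16^\ell$ and $\Delta=4qd$. Then $32$ divides $\Delta$, and $\Delta$ divides $|\Omega|=4q\cdot16^r$. Partition $\{0,\dots,\Delta-1\}$ into $4q$ intervals $J_{i,b}$ of length $d$, indexed by $i\in[2q]$ and $b\in\{0,1\}$. For $i\in[2q]$, $z\in Z$, $j\in[h]$ and $x\in\{0,1\}^h$, define the integer polynomials
\begin{equation}\label{eq:sketch}
S_{i,z,j}(\tau)=\prod_{a\in Y_j}\ \prod_{c\in J_{i,z_a}}(\tau_a-c),
\qquad\qquad
R_{i,z}(x;\tau)=\sum_{j=1}^hx_j\,S_{i,z,j}(\tau).
\end{equation}
The list of all $R_{i,z}(x;\tau)$ is the \emph{level-$\ell$ sketch} of $x$, denoted $R^\ell(x;\tau)$. Its entries have individual degree at most $d$ in $\tau$. Let $\mathcal M$ be the set of monomials of degree at most $q$ in variables indexed by $[2q]\times Z$. Each $\mu\in\mathcal M$ can be evaluated on a sketch.

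The next lemma simulates multiplication by $x_j$ using only the sketch. The error stays in a small subspace even after it is multiplied by a polynomial of moderate degree.

\begin{lemma}\label{lem:trick}
There is a subspace $\cN_\ell\subseteq\F^{\Omega^N}$ of dimension at most $2^{-20\sigma}t$ with the following property. For every $j\in[h]$ and $g\in\F^{\Omega^N}$ there are functions $g_\mu\in\F^{\Omega^N}$, for $\mu\in\mathcal M$, such that
\[
\psi\cdot\Big(\sum_{\mu\in\mathcal M}g_\mu\cdot\mu\big(R^\ell(x;\cdot)\big)-x_j\,g\Big)\in\cN_\ell
\]
for every $x\in\{0,1\}^h$ and every $\psi\in\F[\tau]$ of individual degree at most $\Delta/32$.
\end{lemma}
\begin{proof}
\textbf{The subspace.} Let $U\subseteq\F^\Omega$ be spanned by the functions $u\mapsto u^{\Delta e+e'}$ with $0\le e<|\Omega|/\Delta$ and $0\le e'<31\Delta/32$. Then $\dim U\le\frac{31}{32}|\Omega|$. For $Y\subseteq[N]$, let $\cN(Y)$ be the span of the products $\prod_{a=1}^N\varphi_a(\tau_a)$ in which $\varphi_a\in U$ for $a\in Y$, and the other $\varphi_a\in\F^\Omega$ are arbitrary. Its dimension is at most $(31/32)^{|Y|}t$.

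Let $\cN_\ell$ be the sum of the spaces $\cN(Y)$ over all sets $Y$ of size $s-2\sigma$ that are contained in one of $Y_1,\dots,Y_h$. Since $(500e)^2<2^{21}$, where here $e$ is Euler's number, and $(31/32)^{998}<2^{-44}$, we have
\[
\frac{\dim\cN_\ell}{t}\le h\binom{s}{2\sigma}\Big(\frac{31}{32}\Big)^{998\sigma}\le2^{\sigma}\cdot2^{21\sigma}\cdot2^{-44\sigma}\le2^{-20\sigma}.
\]

\textbf{Factoring $g$.} For $0\le c<\Delta$, let $L_c(u)$ be the product of $u-c'$ over all $c'\in\{0,\dots,\Delta-1\}\setminus\{c\}$. By Lagrange interpolation, the $L_c$ span the polynomials of degree less than $\Delta$. Hence the polynomials $u^{\Delta e}L_c(u)$ with $0\le e<|\Omega|/\Delta$ span $\F^\Omega$. The assertion is linear in $g$, so we may assume that
\[
g=\prod_{a=1}^N\tau_a^{\Delta e_a}L_{c_a}(\tau_a).
\]

The $2q$ sets $E_i=\{a\in Y_j:c_a\in J_{i,0}\cup J_{i,1}\}$ partition $Y_j$, so fewer than $q$ of them have more than $s/q$ elements. Choose $Q\subseteq[2q]$ of size $q$ with $|E_i|\le\kappa$ for all $i\in Q$. For each $i\in Q$, Lemma~\ref{lem:families} gives $z^i\in Z$ such that $c_a\notin J_{i,z^i_a}$ for all $a\in E_i$. By the definition of $E_i$, this then holds for all $a\in Y_j$.

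Write $S_i=S_{i,z^i,j}$. For each $a\in Y_j$, the $q$ intervals $J_{i,z^i_a}$ are disjoint and avoid $c_a$, so all their elements are roots of $L_{c_a}$. Therefore
\begin{equation}\label{eq:factor}
g=H\prod_{i\in Q}S_i,\qquad H=\prod_{a=1}^NH_a(\tau_a),
\end{equation}
for polynomials $H_a$. For $a\in Y_j$, the polynomial $H_a(u)$ is $u^{\Delta e_a}$ times a polynomial of degree $\Delta-1-qd$.

\textbf{Taking a majority.} Let $\chi(y)=\sum_{I\subseteq Q}\chi_I\prod_{i\in I}y_i$ be the multilinear polynomial over $\F$ that equals $1$ at Boolean points with more than $q/2$ ones, and $0$ at the other Boolean points. We claim that, for each $v\in\{0,1\}$, every monomial of
\[
\chi\big((v+\eta_i)_{i\in Q}\big)-v
\]
has degree at least $q/2$ in $\eta$. Otherwise, take a monomial of least degree, with support $I$ of size less than $q/2$. Set $\eta_i=1-2v$ on $I$ and $\eta_i=0$ elsewhere. Only that monomial survives, so the value is nonzero. But we have flipped fewer than $q/2$ entries of $(v,\dots,v)$, so $\chi$ still equals $v$, a contradiction.

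Now write $R_i=R_{i,z^i}(x;\tau)$ and define
\[
\Phi=\sum_{I\subseteq Q}\Big(\chi_I\,H\prod_{i\in Q\setminus I}S_i\Big)\prod_{i\in I}R_i.
\]
The expressions in parentheses do not depend on $x$, so $\Phi$ has the required shape $\sum_\mu g_\mu\cdot\mu(R^\ell(x;\cdot))$. By \eqref{eq:sketch},
\[
R_i=x_jS_i+\rho_i,\qquad\text{where}\qquad\rho_i=\sum_{j'\ne j}x_{j'}S_{i,z^i,j'}.
\]
In the field of rational functions $\F(\tau)$, equation \eqref{eq:factor} gives $\Phi=g\cdot\chi\big((x_j+\rho_i/S_i)_{i\in Q}\big)$. By the claim with $v=x_j$, the polynomial $\Phi-x_jg$ is a linear combination of the polynomials $H\prod_{i\in Q\setminus I}S_i\prod_{i\in I}\rho_i$ with $|I|\ge q/2$.

\textbf{Locating the error.} Expanding the $\rho_i$ and $\psi$, we see that $\psi\cdot(\Phi-x_jg)$ is a linear combination of terms
\begin{equation}\label{eq:term}
\psi_0\cdot H\prod_{i\in Q\setminus I}S_i\prod_{i\in I}S_{i,z^i,j_i},
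\end{equation}
where $|I|\ge q/2$, each $j_i$ differs from $j$, and $\psi_0$ is a monomial of individual degree at most $\Delta/32$. Each such term is a product $\prod_a\varphi_a(\tau_a)$ of univariate polynomials.

For $a\in Y_j$, let $\nu_a=|\{i\in I:a\in Y_{j_i}\}|$. The design gives $\sum_{a\in Y_j}\nu_a\le\sigma|I|$, so $\nu_a\le|I|/2$ for all but at most $2\sigma$ coordinates $a\in Y_j$. Whenever $\nu_a\le|I|/2$, the factor $\varphi_a(u)$ is $u^{\Delta e_a}$ times a polynomial of degree at most
\[
\frac{\Delta}{32}+(\Delta-1-qd)+(q-|I|)d+\nu_ad
\ \le\ \frac{\Delta}{32}+\Delta-1-\frac{qd}{4}
\ =\ \frac{31\Delta}{32}-1.
\]
Thus $\varphi_a\in U$ for at least $s-2\sigma$ coordinates of $Y_j$, and the term \eqref{eq:term} lies in $\cN_\ell$.
\end{proof}

\subsection{Sharing One Grid among Several Vectors}\label{sec:sharing}

The trick needs at least $4q$ values per coordinate. Giving each of $r$ vectors its own grid would therefore take $2^{\Omega(r\sigma\lg q)}$ points. We remove the factor $\lg q$ by placing all $r=\lg q$ vectors on one grid, at different levels. The sketches from lower levels then play the role of $\psi$.

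\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $\cN=\cN_1+\dots+\cN_r$. Since $r\le\sigma$, its dimension is at most $2^{-\sigma}t$. Let $\Lambda$ be a matrix of full row rank, with columns indexed by $\Omega^N$, whose kernel is $\cN$. It has $m\ge(1-2^{-\sigma})t$ rows, and $t=2^{(5r+2)N}=2^{\O(r\sigma)}$.

Fix a row $i\in[m]$ and a monomial $x_{1,j_1}\cdots x_{r,j_r}$. Choose $g\in\F^{\Omega^N}$ such that $\Lambda g$ is the $i$-th unit vector. Starting from $g$, we define functions $g_{\mu_1,\dots,\mu_\ell}$ for $\ell=1,\dots,r$: apply Lemma~\ref{lem:trick} at level $\ell$ to the index $j_\ell$ and the function $g_{\mu_1,\dots,\mu_{\ell-1}}$, obtaining one function for each $\mu_\ell\in\mathcal M$. None of these functions depends on $x_1,\dots,x_r$. Put $\Phi_0=g$ and
\[
\Phi_\ell=\sum_{\mu_1,\dots,\mu_\ell\in\mathcal M}g_{\mu_1,\dots,\mu_\ell}\prod_{\ell'=1}^{\ell}\mu_{\ell'}\big(R^{\ell'}(x_{\ell'};\cdot)\big).
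\]
For fixed $x$ and $\mu_1,\dots,\mu_{\ell-1}$, the polynomial $\psi=\prod_{\ell'<\ell}\mu_{\ell'}(R^{\ell'}(x_{\ell'};\tau))$ has individual degree at most
\[
\sum_{\ell'<\ell}q\,16^{\ell'}\le\frac{q\,16^\ell}{15}\le\frac{4q\,16^\ell}{32}.
\]
So Lemma~\ref{lem:trick} applies with this $\psi$. Summing over $\mu_1,\dots,\mu_{\ell-1}$ gives $\Phi_\ell-x_{\ell,j_\ell}\Phi_{\ell-1}\in\cN_\ell$. Applying $\Lambda$ for $\ell=1,\dots,r$, we obtain
\begin{equation}\label{eq:decode}
\Lambda\Phi_r=x_{1,j_1}\cdots x_{r,j_r}\cdot\Lambda g.
\end{equation}

It remains to express $\Phi_r(\tau)$ as a form in a short Boolean address. At a grid point $\tau$, each entry of $R^\ell(x_\ell;\tau)$ is an integer of absolute value at most $M:=h\,|\Omega|^{sq^4}$. Let $y_\ell$ consist of a constant bit $1$ followed by the binary expansions of these entries, each increased by $M$. Since $\lg M=\sigma^{\O(1)}$ and $\lg\sigma\le\sigma/q$, the length of $y_\ell$ is
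\[
1+2q\,|Z|\,\lceil\lg(2M+1)\rceil\le2^{1000\sigma/q}\,\sigma^{\O(1)}\le2^{\lfloor C\sigma/q\rfloor}
\]
for a large enough absolute constant $C$. Pad $y_\ell$ with zeros to this length. The address $\alpha_\tau(x)$ consists of $q$ copies of each of $y_1,\dots,y_r$.

Modulo $p$, every entry of $R^\ell(x_\ell;\tau)$ is a linear form in $y_\ell$, and so is the constant $1$. Hence each $\mu_\ell(R^\ell(x_\ell;\tau))$ is a product of exactly $q$ linear forms, one in each copy of $y_\ell$. It follows that $\Phi_r(\tau)=T_\tau(\alpha_\tau(x))$ for a form $T_\tau$ of the required type. Equation \eqref{eq:decode} is then \eqref{eq:scheme} for the chosen row and monomial.

Each sketch entry is a sum of $h$ constants selected by input bits, so the address circuits have size $2^{\O(\sigma)}$. We have $|\mathcal M|=2^{\O(\sigma)}$, and $\cN$ has an explicit spanning set of size $2^{\O(r\sigma)}$. All the objects above are therefore obtained by enumeration and linear algebra in dimension $2^{\O(r\sigma)}$.
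\end{proof}

\subsection{Iterating the Construction}

Proposition~\ref{prop:step} increases the product of the number of vectors and the logarithm of their length by at most a constant factor. We now show that $\O(\lgs n)$ rounds make the vectors very short.

\begin{proposition}\label{prop:iterate}
There is an absolute constant $K$ such that the following holds for all sufficiently large $n$. Let $1\le\sigma_0\le\lg n$ be an integer, let $p\ge n$, and put $B=2^{K\lgs n}\sigma_0$. Then there is a scheme $(1,2^{\sigma_0})\to(D,h)$ with $Dh\le B$, size at most $2^B$, and overhead at most $2^{\sigma_0/2}$. Its address circuits have size $2^{\O(B)}$, and a description can be computed in time $2^{\O(B)}(\lg p)^{\O(1)}$.
\end{proposition}
\begin{proof}
Let $L=\lgs n$, and define $\theta$ by $2^\theta=12L(2C)^{3L}$. Then $\theta=\O(L)$, and $\theta$ tends to infinity with $n$. We maintain a scheme $(1,2^{\sigma_0})\to(D,2^\sigma)$, starting with the identity, for which $D=1$ and $\sigma=\sigma_0$. While $\sigma>\theta$, set
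\[
r=\min\big\{D,\ \lfloor\lg(\sigma/\lg\sigma)\rfloor\big\}.
\]
Pad $D$ to a multiple of $r$, and compose with the product of $\lceil D/r\rceil$ copies of the scheme from Proposition~\ref{prop:step}. The new parameters satisfy
\begin{equation}\label{eq:round}
D\,2^r\le D'\le2D\,2^r,\qquad\sigma'=\lfloor C\sigma/2^r\rfloor\ge1,\qquad D'\sigma'\le2C\cdot D\sigma.
\end{equation}

Call a round \emph{growing} if $r=D$, and \emph{shrinking} otherwise. In a shrinking round $2^r>\sigma/(2\lg\sigma)$, so $\sigma'\le2C\lg\sigma<\sigma$. A growing round can increase $\sigma$ only if $2^D<C$. This happens at most $\lg C$ times, each time by a factor of at most $C$. Thus $\sigma=\O(\lg n)$ throughout, and the hypothesis $p\ge4\sigma^5$ always holds.

A growing round requires $D\le\lg\sigma<n$ and gives $D'\ge2^D$. Since $D$ never decreases, there are at most $L$ growing rounds. A shrinking round increases $D$ and decreases $\sigma$, so every later round is also shrinking. Two shrinking rounds replace $\sigma$ by at most $2C\lg(2C\lg\sigma)$, which is at most $\lg\sigma$ because $\sigma>\theta$ is large. So there are at most $2L$ shrinking rounds, and at most $3L$ rounds in total.

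By \eqref{eq:round}, we always have $D\sigma\le\Gamma:=(2C)^{3L}\sigma_0$. One round multiplies the size by at most $2^{Cr\sigma\lceil D/r\rceil}\le2^{2C\Gamma}$. Since $-\lg(1-u)\le2u$ for $0\le u\le1/2$, it multiplies the overhead by at most $(1-2^{-\theta})^{-\Gamma}\le2^{2\Gamma/2^\theta}$. The final scheme therefore satisfies
\[
\lg t\le6CL\Gamma,\qquad\lg\frac tm\le\frac{6L\Gamma}{2^\theta}=\frac{\sigma_0}2,\qquad Dh\le\Gamma\,2^\theta.
\]
Both $6CL\Gamma$ and $\Gamma2^\theta$ are at most $B$ when $K$ is large enough.

The description is assembled by $\O(L\Gamma)$ operations from Lemma~\ref{lem:closure}. Each operation joins circuits and forms ordinary or Kronecker products of matrices, all of dimension $2^{\O(B)}$. This gives the bounds on circuit size and running time.
\end{proof}

\section{Smaller Encodings for Graph Problems}\label{sec:encodings}

\subsection{Better Encodings for the Independent-Set Property}

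We can now encode an arbitrary bilinear form.

\begin{proposition}\label{prop:bilinear}
There is an absolute constant $c_0$ such that the following holds for all sufficiently large $n$. Given $n'\ge n$, a prime $p\ge n$, and $A\in\F_p^{n'\times n}$, one can construct a formula that computes $x^{\mathsf T}Ay$ on Boolean vectors and has
\[
\O\big(n'\,n^{1-2^{-c_0\lgs n}}\lg^2p\big)
\]
clauses of width $n^{o(1)}$. The construction is deterministic and takes time $n'n^{1+o(1)}(\lg p)^{\O(1)}$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:iterate} with $\sigma_0=\lfloor2^{-(K+1)\lgs n}\lg n\rfloor$, and put $w=2^{\sigma_0}$. Then $B\le2^{-\lgs n}\lg n$, so $w$, $m$, $t$, $2^{Dh}$ and the sizes of the address circuits are all $n^{o(1)}$. Since $t/m\le\sqrt w$, Proposition~\ref{prop:to-cnf} gives a formula with
\[
\O\Big(\Big(\frac{n'n}{\sqrt w}+n'n^{o(1)}\Big)\lg^2p\Big)
\]
clauses of width $n^{o(1)}$. For large $n$ we have $\sigma_0/2\ge2^{-(K+2)\lgs n}\lg n$, so we may take $c_0=K+2$.

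The description of the scheme is computed once. For each block of $A$, finding the forms $T^{I,J}_\tau$, tabulating them at all addresses, and writing their clauses takes time $n^{o(1)}(\lg p)^{\O(1)}$. There are at most $n'n$ blocks.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
There is an absolute constant $c$ such that, for all sufficiently large $n$, the independent-set property of every $n$-vertex graph has an encoding with at most
\[
n^{2-2^{-c\lgs n}}
\]
clauses of width $n^{o(1)}$. It can be constructed deterministically in time $n^{2+o(1)}$, and each independent set extends to exactly one satisfying assignment.
\end{theorem}
\begin{proof}
Let $V=[n]$. Put $A_{u,v}=1$ if $u<v$ and $\{u,v\}\in E$, and $A_{u,v}=0$ otherwise. Find a prime $p\in(n^2,2n^2]$ with a sieve. The integer $x^{\mathsf T}Ax$ counts the edges between selected vertices. It is less than $p$, so it vanishes modulo $p$ exactly when the selected set is independent.

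Apply Proposition~\ref{prop:bilinear} with $y=x$, and add unit clauses that set the output to zero. Since $n^{2^{-(c_0+1)\lgs n}}$ grows faster than every power of $\lg n$, the choice $c=c_0+1$ absorbs the factor $\O(\lg^2p)$.
\end{proof}

A constraint on the number of selected vertices adds $\O(n)$ clauses \citep{Sin05}. The other problems in Theorem~\ref{thm:main} follow from the reductions used by \citet{Sub25}.
\begin{itemize}
\item (\textbf{Vertex Cover}) Negate the input variables, so that the unselected vertices must be independent.
\item (\textbf{Clique}) Apply the theorem to the complement graph.
\item ($k$-\textbf{Coloring}) Use one copy of the encoding per color, and one clause per vertex requiring some color. This gives at most $k\,n^{2-2^{-c\lgs n}}+n$ clauses.
\end{itemize}

\subsection{Applications to Polynomial Constraints}

\begin{theorem}[Formal version of Theorem~\ref{thm:poly}]\label{thm:poly-formal}
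Fix $k\ge2$ and $\gamma\ge0$, and let $n$ be sufficiently large in terms of them. Let $f$ be a multilinear polynomial of degree at most $k$ in $n$ variables, with integer coefficients of absolute value at most $n^\gamma$. Each of the constraints $f(x)=0$ and $f(x)\ge0$ on $x\in\{0,1\}^n$ has an encoding with at most $n^{k-2^{-c'\lgs n}}$ clauses of width $n^{o(1)}$, where $c'$ is an absolute constant. The same holds for every $k$-CNF formula on $n$ variables. These encodings can be constructed in deterministic polynomial time.
\end{theorem}
\begin{proof}
Let $y=(1,x_1,\dots,x_n)$, and let $X$ list the multilinear monomials of degree at most $k-1$. The length of $X$ is at least $n+1$ and is $\O_k(n^{k-1})$, and $\O_k(n^{k-1})$ clauses compute it. Write $f(x)=X^{\mathsf T}Ay$ for an integer matrix $A$.

Put $M=\lceil n^\gamma\rceil(n+1)^k$, so that $|f(x)|\le M$, and find a prime $p\in(2M,4M]$ with a sieve. Proposition~\ref{prop:bilinear} computes $f(x)\bmod p$. This residue determines $f(x)$, so a circuit of size $\O(\lg p)$ tests either constraint. Polylogarithmic factors are absorbed as in Theorem~\ref{thm:formal}.

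For a $k$-CNF formula, let $f$ count the falsified clauses and encode $f(x)=0$. There are $\O_k(n^k)$ distinct clauses, so the coefficients of $f$ have absolute value at most $n^{k+1}$ for large $n$.
\end{proof}

For example, the cuts with at least $b$ edges, where $0\le b\le|E|$, are described by
\[
\sum_{\{u,v\}\in E}(x_u+x_v-2x_ux_v)-b\ge0.
\]
They can therefore be encoded with $n^{2-2^{-\O(\lgs n)}}$ clauses, and so can the vertex sets that induce at least $b$ edges.

\subsection{A Lower Bound on the Clause Width}

The saving cannot be achieved with narrow clauses. This follows from the counting argument that \citet{Sub25} gives for constant width, once the width is kept as a parameter.

\begin{proposition}\label{prop:width}
If the independent-set property of every $n$-vertex graph has an encoding with at most $M$ clauses of width at most $W$, then $MW=\Omega(n^2/\lg n)$.
\end{proposition}
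\begin{proof}
We may assume $MW\le n^2$. Such an encoding is satisfiable, so it has no empty clause, and it uses at most $MW$ auxiliary variables. After renaming them, it is specified by an $M\times W$ array whose entries are literals or blanks. Distinct graphs on $[n]$ have distinct families of independent sets, so $(2n+2MW+1)^{MW}\ge2^{\binom n2}$. Taking logarithms proves the claim.
\end{proof}

In particular, the clause count of Theorem~\ref{thm:formal} requires width $\Omega(n^{2^{-c\lgs n}}/\lg n)$ for some graphs.

\section{Discussion and Future Work}

We have reduced the worst-case number of clauses for the independent-set property to $n^{2-2^{-\O(\lgs n)}}$, with a deterministic construction in nearly quadratic time. We have not proved a bound of $n^{2-\varepsilon}$. The remaining loss comes from Proposition~\ref{prop:iterate}, where each of $\O(\lgs n)$ rounds costs a constant factor in the exponent. By Proposition~\ref{prop:to-cnf}, a fixed $\varepsilon$ would follow from schemes $(1,w)\to(D,h)$ with overhead at most $\sqrt w$, address length $Dh=\O(\lg w)$, and size and address circuits polynomial in $w$. The lower bounds are far away: for $k$-CNF functions, \citet[Proposition~35]{KPS26} prove $\Omega_k(n^{k/2})$, which is only linear for graphs.

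Our result is purely asymptotic, and its constants are far too large for practical use. By Proposition~\ref{prop:width}, the clauses must also become wider as they become fewer. We make no claim about propagation from partial assignments. It would be interesting to know whether a comparable saving is compatible with arc consistency.

Regarding related work, the approach of turning a lookup structure into a formula with wide clauses is due to \citet{KPS26}. Their general translation charges roughly the geometric mean of the number of stored bits and the number of bits read. Our tables are too large for that to give a saving, and Proposition~\ref{prop:to-cnf} relies instead on many lookups having the same address. Lookup methods for products with a preprocessed matrix include that of \citet{Wil07}, which saves a factor of order $\lg^2n$.

Several ingredients of Section~\ref{sec:schemes} were suggested by work in other areas. Confining unwanted terms to a small subspace and projecting them away is the principle of interference alignment \citep{CJ08}, which also underlies storage codes such as those of \citet{TWB13}. The majority polynomial plays the role of the modulus-amplifying polynomials of \citet{BT94}. Splitting terms at half their degree also appears in two-server private information retrieval \citep{WY07} and in the lemma of \citet{CLP17}. Repeatedly shrinking a query until it fits a table is in the spirit of \citet{KU11}. The parts specific to this paper are the sketches \eqref{eq:sketch}, their placement at different levels of one grid, and the resulting encodings.

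Finally, every clause is a linear inequality over binary variables. Our upper bounds thus also hold for the number of constraints in $0/1$ integer programs with auxiliary variables.

\end{document}
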